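\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts,mathtools}

\title{\LARGE \bf
A Short Stability Proof for Observer-Based Performance-Barrier Event-Triggered Control of $2\times2$ Linear Hyperbolic PDEs
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\e}{\mathrm{e}}

\begin{document}
\maketitle

\begin{abstract}
Performance-barrier event-triggered control (P-ETC) uses the gap between a Lyapunov function and a decaying bound to postpone control updates. Somathilake and Diagne extended it to output feedback for $2\times2$ linear hyperbolic PDEs by building the bound from a running maximum. We give a simpler proof of their theorem on global exponential stability in the spatial $L^2$ norm. The setting is theirs: reflection coefficients with $0<|\rho q|<1/2$ and backstepping feedback gains in $H^1$. The free design parameters and the decay rate are also the same, except that we correct one misprinted constant. An example shows that a correction is necessary. The proof uses the fact that the observer is exact after a finite time. Until then, Gronwall's inequality is enough. From then on, the loop is a state-feedback loop and the running maximum is constant. No Lyapunov function for the observer error, observer target system, or Dini derivative is needed.
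\end{abstract}

\section{Introduction}

In event-triggered control (ETC), the input is held constant until a test on the available signals calls for a new value \cite{tabuada,heemels}. The aim is to keep the guarantees of a continuous-time controller with few updates. The test may be static, or it may involve an auxiliary dynamic variable \cite{girard}. A minimum dwell-time between events can be built into a dynamic test by means of a Riccati timer \cite{carnevale,dolk}.

Hyperbolic PDEs describe flows in canals, pipelines, and road networks, where sensors and actuators are usually placed at the boundary \cite{bastin}. For $2\times2$ linear systems, backstepping gives controllers and observers that converge in finite time \cite{vazquez,coron2013}. Observer-based event-triggered versions of these designs were shown to converge exponentially in \cite{espitia,somathilake2025}, and a switching dynamic variable was used in \cite{rathnayake2026} to obtain global exponential stability (GES). Observer-based ETC of abstract linear systems, with bounded input and output operators and different triggering rules, is studied in \cite{baloul}.

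\textit{Performance-barrier} ETC (P-ETC) lets the Lyapunov function increase as long as it stays below a decaying barrier. It was introduced for ordinary differential equations in \cite{ong} and carried over to PDEs under full-state feedback in \cite{rathnayake2025,zhang}. Somathilake and Diagne \cite{source} removed the need for the full state by computing the barrier from a running maximum of observer-based quantities. Their Theorem~1 asserts GES of the resulting loop, and theirs is the only proof of it that we know. That proof derives a target system for the observer, driven by the estimation error. It absorbs the driving terms into a second Lyapunov functional with tuned weights. It then compares the Dini derivative of the running maximum with the derivative of this second functional.

We show that these three steps can be dropped. The estimation error vanishes after a time $T$ that depends only on the transport speeds. What happens before $T$ can therefore affect the overshoot but not the decay rate, and a crude bound suffices there. After $T$, the observer coincides with the plant. The dissipation inequality then contains no error terms, and an integrating factor shows that the running maximum never grows again. The proof covers all $L^2$ initial data, and it includes the solvability of the triggering rule and the estimate on the input holding error. It applies under Assumption~\ref{as} and the parameter conditions of \cite{source}, with one constant corrected as explained in Remark~\ref{rem:source}.

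The design is entirely that of \cite{source}. Our dissipation computation is the one in \cite{source}, which builds on \cite{espitia,rathnayake2026}, with the error terms removed. Waiting for a finite-time observer to converge is a familiar step for continuous-time feedback; see \cite{hu}. Arguing at a maximum point is customary for Halanay-type inequalities; see \cite{ivanov}. Our contribution is to use these two ideas to separate the observer from the barrier.

Section~\ref{sec:prelim} recalls the plant and the backstepping design. Section~\ref{sec:petc} states the triggering rule and proves the theorem. Section~\ref{sec:example} contains the example concerning the corrected constant, and Section~\ref{sec:conclusion} concludes.

\subsection{Notations}
We write $\|\cdot\|$ for the $L^2(0,1)$ norm of a scalar or vector function, $\|\cdot\|_\infty$ for the supremum norm, and $u[t]$ for $u(\cdot,t)$. The relation $a\lesssim b$ means that $a$ is at most $b$ times a constant that depends only on the plant and the design parameters. Solutions are understood along characteristics. Relations involving time derivatives or boundary traces hold for almost every $t$.

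\section{Preliminaries and Problem Statement}\label{sec:prelim}
For $x\in[0,1]$ and $t\geq0$, the plant is
\begin{equation}\label{plant}
\begin{aligned}
&\partial_tu=-\lambda_1(x)\partial_xu+c_1(x)v,\\
&\partial_tv=\lambda_2(x)\partial_xv+c_2(x)u,\\
&u(0,t)=qv(0,t),\quad v(1,t)=\rho u(1,t)+U(t),
\end{aligned}
\end{equation}
and $v(0,t)$ is measured. The speeds $\lambda_i\in\mathcal C^1([0,1])$ are positive, $c_i\in\mathcal C^0([0,1])$, and $q,\rho\neq0$. Set
\[
\phi_i(x)=\int_0^x\frac{d\xi}{\lambda_i(\xi)},\qquad T=\phi_1(1)+\phi_2(1).
\]
We use three standard facts, (F1)--(F3), none of which involves event-triggering.

\textbf{(F1)} \textit{Open-loop well-posedness} (see \cite{zwart} and \cite[Appendix~A]{coron2021}). For any real $q,\rho$, any initial data in $L^2$, and any $U\in L^2_{\rm loc}$, system \eqref{plant} has a unique solution in $\mathcal C^0([0,\infty);L^2)$. Its boundary traces are in $L^2_{\rm loc}$, and for $0\leq t\leq T$,
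\begin{multline}\label{wp}
\|(u,v)[t]\|^2+\int_0^t\big(u(1,s)^2+v(0,s)^2\big)ds\\
\lesssim\|(u,v)[0]\|^2+\int_0^tU(s)^2ds.
\end{multline}
For $c_1=c_2=0$ this is read off the characteristics, and the coupling is a bounded perturbation.

\subsection{Continuous-Time Output Feedback Control and its Emulation}
With $(\tilde u,\tilde v)=(u,v)-(\hat u,\hat v)$, the observer is
\begin{equation}\label{obs}
\begin{aligned}
&\partial_t\hat u=-\lambda_1\partial_x\hat u+c_1\hat v+p_1(x)\tilde v(0,t),\\
&\partial_t\hat v=\lambda_2\partial_x\hat v+c_2\hat u+p_2(x)\tilde v(0,t),\\
&\hat u(0,t)=qv(0,t),\quad\hat v(1,t)=\rho\hat u(1,t)+U(t).
\end{aligned}
\end{equation}
The full state is $X=(u,v,\hat u,\hat v)$, with initial value $X^0$. The gains are $p_i(x)=-\lambda_2(0)P_{i2}(x,0)$, where the $2\times2$ kernel $P$ solves, on $0\leq\xi\leq x\leq1$,
\begin{gather*}
\Lambda(x)\partial_xP+\partial_\xi\big(P\Lambda(\xi)\big)=C(x)P,\\
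P(x,x)\Lambda(x)-\Lambda(x)P(x,x)=C(x),\\
(-\rho,\,1)P(1,\xi)=0.
\end{gather*}
Here $\Lambda=\operatorname{diag}(\lambda_1,-\lambda_2)$ and $C=\left[\begin{smallmatrix}0&c_1\\c_2&0\end{smallmatrix}\right]$. A unique continuous solution exists by \cite[Theorem~A.1]{coron2013}, after the change of variables $(x,\xi)\mapsto(1-\xi,1-x)$.

\textbf{(F2)} \textit{Error transformation} (see \cite{vazquez}, and \cite{somathilake2025} for this sensor location). The Volterra map $w\mapsto w-\int_0^xP(x,\xi)w(\xi)d\xi$ is an isomorphism of $L^2$. It takes the solutions $(\tilde\alpha,\tilde\beta)$ of
\begin{equation}\label{err}
\begin{aligned}
&\partial_t\tilde\alpha=-\lambda_1\partial_x\tilde\alpha,&&\partial_t\tilde\beta=\lambda_2\partial_x\tilde\beta,\\
&\tilde\alpha(0,t)=0,&&\tilde\beta(1,t)=\rho\tilde\alpha(1,t)
\end{aligned}
\end{equation}
onto the solutions $(\tilde u,\tilde v)$ of the error equations obtained by subtracting \eqref{obs} from \eqref{plant}. In particular, $\tilde\beta(0,t)=\tilde v(0,t)$ is available to the controller.

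\textbf{(F3)} \textit{Control transformation} \cite[Sections~3.2--3.3]{coron2013}. There are continuous kernels $K$ and $L$ such that $\mathcal Kw=w-\int_0^xK(x,\xi)w(\xi)d\xi$ has the inverse $w\mapsto w+\int_0^xL(x,\xi)w(\xi)d\xi$, and such that $(\alpha,\beta)=\mathcal K(u,v)$ satisfies, for every input,
\begin{equation}\label{target}
\begin{aligned}
&\partial_t\alpha=-\lambda_1\partial_x\alpha,\qquad\partial_t\beta=\lambda_2\partial_x\beta,\\
&\alpha(0,t)=q\beta(0,t),\\
&\beta(1,t)=\rho\alpha(1,t)+U(t)-\int_0^1(N^\alpha\alpha+N^\beta\beta)dx.
\end{aligned}
\end{equation}
Here $(N^\alpha,N^\beta)(\xi)=(-\rho,\,1)L(1,\xi)$, and the last line is the inverse transformation evaluated at $x=1$. With $G_1=\lambda_1N^\alpha$ and $G_2=\lambda_2N^\beta$, the boundary conditions of $L$ at $\xi=0$ \cite[(3.44), (3.47)]{coron2013} give
\begin{equation}\label{compat}
G_2(0)=qG_1(0).
\end{equation}

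Let $(\hat\alpha,\hat\beta)=\mathcal K(\hat u,\hat v)$. For event times $0=t_0<t_1<\cdots$, the nominal control, the applied input, and the input holding error are
\begin{equation}\label{U}
\begin{aligned}
U^c(t)&=\int_0^1(N^\alpha\hat\alpha+N^\beta\hat\beta)dx,\\
U(t)&=U^c(t_j),\quad t\in[t_j,t_{j+1}),\\
d(t)&=U(t)-U^c(t).
\end{aligned}
\end{equation}

\begin{assumption}\label{as}
$|\rho q|<1/2$ and $N^\alpha,N^\beta\in H^1(0,1)$.
\end{assumption}

Both conditions are already needed for the statement in \cite{source}. Its interval for the parameter $\mu$ is empty if $|\rho q|=1/2$, and its design uses the constants
\begin{align*}
\varepsilon_0&=5G_2(1)^2,&\varepsilon_1&=5\|G_1'\|^2,\\
\varepsilon_2&=5\|G_2'\|^2,&\varepsilon_3&=5\big(G_1(1)-\rho G_2(1)\big)^2.
\end{align*}

The next lemma describes the loop after time $T$.

\begin{lemma}\label{lem}
Let Assumption~\ref{as} hold, and let $U$ be given by \eqref{U} with event times that do not accumulate. On $[T,\infty)$, we have $(\hat u,\hat v)=(u,v)$, $\tilde\beta(0,t)=0$, and
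\begin{equation}\label{bc}
\hat\alpha(0,t)=q\hat\beta(0,t),\quad\hat\beta(1,t)=\rho\hat\alpha(1,t)+d(t).
\end{equation}
For $h_1,h_2\in H^1(0,1)$ and $n\in\{1,2\}$, the integral on the left below is locally absolutely continuous on $[T,\infty)$, with
\begin{multline}\label{flux}
\frac{d}{dt}\int_0^1\Big(\frac{h_1}{\lambda_1}\hat\alpha^n+\frac{h_2}{\lambda_2}\hat\beta^n\Big)dx
=\Big[h_2\hat\beta^n-h_1\hat\alpha^n\Big]_{x=0}^{x=1}\\
+\int_0^1\big(h_1'\hat\alpha^n-h_2'\hat\beta^n\big)dx.
\end{multline}
Between events after time $T$,
\begin{equation}\label{ddot}
\dot d^2\leq\varepsilon_0d^2+\varepsilon_1\|\hat\alpha\|^2+\varepsilon_2\|\hat\beta\|^2+\varepsilon_3\hat\alpha(1,t)^2.
\end{equation}
\end{lemma}
\begin{proof}
In \eqref{err}, $\tilde\alpha$ vanishes after time $\phi_1(1)$, and $\tilde\beta$ vanishes after a further time $\phi_2(1)$. Hence $(\hat\alpha,\hat\beta)=(\alpha,\beta)$ for $t\geq T$, and \eqref{target} gives \eqref{bc}.

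For such $t$ we have $\alpha(x,t)=\alpha(0,t-\phi_1(x))$, so
\[
\int_0^1\frac{h_1}{\lambda_1}\alpha^ndx=\int_{t-\phi_1(1)}^th_1\big(\phi_1^{-1}(t-s)\big)\alpha(0,s)^nds.
\]
As $\alpha(0,\cdot)^n$ is locally integrable, the right side is locally absolutely continuous. Its derivative gives the $\hat\alpha$ terms of \eqref{flux}. The $\hat\beta$ terms follow by the symmetry $x\mapsto1-x$.

Take $n=1$ and $h_i=G_i$ in \eqref{flux}. The terms at $x=0$ cancel by \eqref{compat} and \eqref{bc}, which leaves
\begin{multline*}
-\dot d=G_2(1)d+\big(\rho G_2(1)-G_1(1)\big)\hat\alpha(1,t)\\
+\int_0^1G_1'\hat\alpha\,dx-\int_0^1G_2'\hat\beta\,dx.
\end{multline*}
The Cauchy--Schwarz inequality gives \eqref{ddot}.
\end{proof}

\section{Performance-Barrier Event-Triggered Control}\label{sec:petc}
We recall the mechanism of \cite{source}, writing its two phases with an indicator $\chi$.

\begin{definition}\label{def}
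Let $\eta$, $\kappa_1,\dots,\kappa_4$, $a_0$, $a_1$, $a_2$, $c$, $A$, $B$, $\mu$, $\gamma$ be positive, and let $\omega_1>\omega_0>0$. Set
\[
g(s)=a_2s^2+a_1s+a_0,\quad\theta=g(\omega_0),\quad\tau=\int_{\omega_0}^{\omega_1}\frac{ds}{g(s)}.
\]
The event times are $t_0=0$ and
\begin{equation}\label{rule}
t_{j+1}=\inf\{t\geq t_j+\tau:\ m(t)<0\},
\end{equation}
with $\inf\emptyset=\infty$. Let $\chi=0$ on $[t_j,t_j+\tau)$ and $\chi=1$ from $t_j+\tau$ until the next event. Between events, $f$ and $m$ are absolutely continuous and obey
\begin{align}
\dot f&=-(1-\chi)g(f),\label{f}\\
\dot m&=-\eta m-\chi\theta d^2+Q+cW.\label{m}
\end{align}
They start from $f(t_j)=\omega_1$, $m(0)=0$, and $m(t_j)=\omega_0d(t_j^-)^2$ for $j\geq1$. Here
\begin{align*}
Q&=\kappa_1\|\hat\alpha\|^2+\kappa_2\|\hat\beta\|^2+\kappa_3\hat\alpha(1,t)^2+\kappa_4\tilde\beta(0,t)^2,\\
V_1&=\int_0^1\Big(\frac{A\e^{-\mu\phi_1}}{\lambda_1}\hat\alpha^2+\frac{B\e^{\mu\phi_2}}{\lambda_2}\hat\beta^2\Big)dx,\\
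\hat V&=V_1+fd^2+m,\\
\varrho(t)&=\max_{0\leq s\leq t}\e^{\gamma s}\hat V(s),\qquad W=\e^{-\gamma t}\varrho-\hat V.
\end{align*}
\end{definition}

By the choice of $\tau$, we have $\omega_0\leq f\leq\omega_1$, with $f=\omega_0$ when $\chi=1$. The following proposition needs no condition on the parameters beyond those of Definition~\ref{def}.

\begin{proposition}\label{prop}
For every $X^0\in L^2$, the loop \eqref{plant}, \eqref{obs}, \eqref{U} with the rule of Definition~\ref{def} has a unique solution $X\in\mathcal C^0([0,\infty);L^2)$. Along it, $t_{j+1}\geq t_j+\tau$, $m\geq0$, $\hat V$ is continuous, and
\begin{equation}\label{transient}
\varrho(T)+\max_{0\leq t\leq T}\|X[t]\|^2\lesssim\|X^0\|^2.
\end{equation}
\end{proposition}
\begin{proof}
\textit{Construction.} System \eqref{err} is a case of (F1), so by (F2) the error is determined independently of $U$. Suppose that the solution is known up to $t_j$, and hold the input from then on. Then (F1) gives the plant state, and hence $X$, $d$, $V_1$, and $Q\in L^1_{\rm loc}$. The residual
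\[
W(t)=\max_{0\leq s\leq t}\e^{-\gamma(t-s)}\hat V(s)-\hat V(t)
\]
depends causally on $m$ and is $2$-Lipschitz in $m$ for the supremum norm. Picard iteration therefore solves \eqref{m} uniquely.

Since $W\geq0$ and $m(t_j)\geq0$, we get $m\geq0$ on $[t_j,t_j+\tau]$. By \eqref{rule}, $m\geq0$ until $t_{j+1}$, and $m(t_{j+1}^-)=0$ if $t_{j+1}$ is finite. Thus $fd^2+m$ equals $\omega_0d(t_{j+1}^-)^2$ on both sides of the event, and $\hat V$ is continuous. Each step advances time by at least $\tau$, so the solution is global.

\textit{Bound on $[0,T]$.} Put
\[
\Phi(t)=\sup_{s\leq t}\big(\|X[s]\|^2+m(s)\big),\quad R(t)=\|X^0\|^2+\int_0^t\Phi.
\]
The values of $U$ and $U^c$ are bounded linear functionals of past states, so $U^2$, $\hat V$, and $W$ are all $\lesssim\Phi$. Apply \eqref{wp} to \eqref{plant} and to \eqref{err}. The trace $\hat\alpha(1,t)$ differs from $u(1,t)-\tilde\alpha(1,t)$ by a bounded linear functional of $X[t]$, so we obtain
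\[
\sup_{s\leq t}\|X[s]\|^2+\int_0^tQ\lesssim R(t),\qquad t\leq T.
\]
If $t_j$ is the last event time in $[0,t]$, then $m(t_j)\lesssim\sup_{s\leq t}\|X[s]\|^2$, and \eqref{m} gives
\[
m(t)\leq m(t_j)+\int_{t_j}^t(Q+cW)\lesssim R(t).
\]
Hence $\Phi\lesssim R$ on $[0,T]$. Gronwall's inequality gives $\Phi(T)\lesssim\|X^0\|^2$, which implies \eqref{transient}.
\end{proof}

We can now state and prove the stability theorem.

\begin{theorem}\label{thm}
Let Assumption~\ref{as} hold. Let $\eta$, $\kappa_1,\dots,\kappa_4$, $a_1$, $a_2$, $c$ be any positive numbers, and let $\omega_1>\omega_0>0$. Write $k_i=\kappa_i+\varepsilon_i/a_2$ for $i=1,2,3$, and $k=\max\{k_1,k_2\}$. Fix $b\in[1,2]$ and choose
\begin{gather}
0<\mu<\frac2T\ln\frac1{2|\rho q|},\qquad0\leq\delta<\mu,\label{mu}\\
r\geq\max\Big\{\|\lambda_1\|_\infty\e^{\mu\phi_1(1)},\ \frac{\|\lambda_2\|_\infty}{bq^2}\Big\},\label{r}\\
A>\max\Big\{\frac{k_3\e^{\mu\phi_1(1)}}{1-4\rho^2q^2\e^{\mu T}},\ \frac{rk}{\mu-\delta}\Big\},\label{A}\\
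B=bAq^2,\qquad a_0=4Aq^2\e^{\mu\phi_2(1)}+\frac{\varepsilon_0}{a_2},\label{B}\\
0<\gamma\leq\min\Big\{\mu-\delta-\frac{rk}{A},\ a_1,\ \eta\Big\}.\label{gamma}
\end{gather}
Then, for every $X^0\in L^2((0,1);\mathbb R^4)$, the loop \eqref{plant}, \eqref{obs}, \eqref{U} with the rule of Definition~\ref{def} has a unique solution $X\in\mathcal C^0([0,\infty);L^2)$, with dwell-times at least $\tau$. There is a constant $M$, independent of $X^0$, such that
\begin{equation}\label{ges}
\|X[t]\|^2\leq M\e^{-\gamma t}\|X^0\|^2,\qquad t\geq0.
\end{equation}
Moreover, $\varrho(t)=\varrho(T)$ for all $t\geq T$.
\end{theorem}
\begin{proof}
Proposition~\ref{prop} gives existence, uniqueness, the dwell-time, and \eqref{ges} on $[0,T]$. From now on $t\geq T$, so Lemma~\ref{lem} applies. Condition \eqref{r} ensures that
\begin{equation}\label{coercive}
\|\hat\alpha\|^2+\|\hat\beta\|^2\leq\frac rAV_1.
\end{equation}

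\textit{Dissipation.} Take $n=2$, $h_1=A\e^{-\mu\phi_1}$, and $h_2=B\e^{\mu\phi_2}$ in \eqref{flux}. The terms at $x=0$ sum to $(Aq^2-B)\hat\beta(0,t)^2\leq0$. At $x=1$, use $\hat\beta(1,t)^2\leq2\rho^2\hat\alpha(1,t)^2+2d^2$ and $B\leq2Aq^2$. With \eqref{A}, this gives
\[
\dot V_1\leq-\mu V_1-k_3\hat\alpha(1,t)^2+4Aq^2\e^{\mu\phi_2(1)}d^2.
\]
By \eqref{ddot}, \eqref{coercive}, and $\tilde\beta(0,t)=0$,
\[
Q+\frac{\dot d^2}{a_2}\leq\frac{rk}{A}V_1+k_3\hat\alpha(1,t)^2+\frac{\varepsilon_0}{a_2}d^2.
\]
In both phases of the timer, $\dot f-\chi\theta=-g(f)$. Since $2fd\dot d\leq a_2f^2d^2+\dot d^2/a_2$, it follows that
\[
\frac{d}{dt}(fd^2+m)\leq-a_1fd^2-\eta m-a_0d^2+Q+\frac{\dot d^2}{a_2}+cW.
\]
Add these three inequalities. By \eqref{B}, \eqref{gamma}, and $m\geq0$,
\begin{equation}\label{diss}
\dot{\hat V}\leq-\gamma\hat V+cW.
\end{equation}

\textit{The running maximum is constant.} The function $Z=\e^{\gamma t}\hat V$ is continuous across events, so it is locally absolutely continuous on $[T,\infty)$. By \eqref{diss}, $\dot Z\leq c(\varrho-Z)$. Suppose that $\varrho(t)>\varrho(T)$ for some $t>T$. Then $\varrho(t)=Z(t^*)$ for some $t^*\in(T,t]$, and $\dot Z\leq c(Z(t^*)-Z)$ on $[T,t^*]$. Hence
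\[
s\mapsto\e^{cs}\big(Z(t^*)-Z(s)\big)
\]
is nondecreasing on $[T,t^*]$. It is positive at $T$ and zero at $t^*$, which is a contradiction. Thus $\varrho(t)=\varrho(T)$.

\textit{Decay.} As $(u,v)=(\hat u,\hat v)=\mathcal K^{-1}(\hat\alpha,\hat\beta)$, estimates \eqref{coercive} and \eqref{transient} give
\[
\|X[t]\|^2\lesssim V_1(t)\leq\hat V(t)\leq\e^{-\gamma t}\varrho(T)\lesssim\e^{-\gamma t}\|X^0\|^2.
\]
This is \eqref{ges}.
\end{proof}

\begin{remark}\label{rem:source}
Theorem~\ref{thm} is \cite[Theorem~1]{source}, with two constants read as follows.

The weight $B$ is left open in the statement in \cite{source}. The proof there sets $B=Aq^2$, whereas its estimates and its formulas for $a_0$ and $r$ correspond to $B=2Aq^2$. The parameter $b$ allows either weight, each with its matching $r$.

The constant $r$ is printed in \cite{source} as
\begin{equation}\label{rprinted}
\min\big\{\e^{-\mu\phi_1(1)}/\phi_1(1),\ 2q^2/\phi_2(1)\big\}^{-1},
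\end{equation}
where we have supplied a missing argument in the exponent. Its role is to ensure \eqref{coercive}, and for this the denominators should be $\|\lambda_i\|_\infty$. That replacement gives the right side of \eqref{r} with $b=2$, in agreement with the constant-speed design in \cite{somathilake2025}. The printed value is covered by Theorem~\ref{thm} whenever it satisfies \eqref{r}, for example for $b=2$ and unit speeds. Section~\ref{sec:example} shows that it cannot be used in general.
\end{remark}

\begin{remark}
The simulations in \cite{source} show $\varrho$ rising and then leveling off. Under the conditions of Theorem~\ref{thm}, it levels off by time $T$ for all initial data. The theorem also admits $\delta=0$, because there are no injection terms to absorb. In exchange, our argument relies on finite-time convergence of the observer, and we do not compute $M$. Our bound on $M$ depends on $c$, whereas the Lyapunov estimate inside the proof in \cite{source} does not.
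\end{remark}

\section{An Analytical Example}\label{sec:example}
This section is not needed for the proof. It shows that the rule may fail to stabilize the plant if $r$ is given by \eqref{rprinted}.

Let $q=\rho=1/2$, $\psi=\arctan(1/2)$, and $\sigma=\pi/2-2\psi$. For $\ell\geq1$, take $\lambda_1=\lambda_2=\ell$ and $c_1=c_2=\sigma\ell$. With $U=0$, the plant has the nonzero steady state
\[
u=\sin(\sigma x+\psi),\qquad v=\cos(\sigma x+\psi).
\]
Changing $\ell$ only rescales time. The kernels are therefore independent of $\ell$, and each $\varepsilon_i$ is a constant multiple of $\ell^2$. The kernels are of class $\mathcal C^1$ by \cite[Theorem~A.2]{coron2013}, so Assumption~\ref{as} holds.

Choose $\mu=\ell/2$, $\delta=\ell/4$, $a_2=\kappa_1=\kappa_2=\ell^2$, $\omega_0=1/\ell$, and $\omega_1=2/\ell$, and set the other free parameters to $1$. Then \eqref{mu} holds, and \eqref{rprinted} gives $r=2/\ell$. The right side of \eqref{A} stays bounded as $\ell$ grows. We can thus fix $A$ independently of $\ell$, and $a_0$ and $\theta$ stay bounded too. Take any $\gamma$ satisfying \eqref{gamma}, and take $\ell$ so large that $\theta\|(N^\alpha,N^\beta)\|^2\leq\ell^2$.

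Start the plant at the steady state and the observer at zero. Until the first update, $U=0$ and $d=-U^c$, so
\[
\theta d^2\leq\ell^2\big(\|\hat\alpha\|^2+\|\hat\beta\|^2\big)\leq Q.
\]
By \eqref{m}, $\dot m\geq-\eta m$, and $m$ never becomes negative. Hence $t_1=\infty$, and the plant stays at its nonzero steady state.

\section{Conclusion}\label{sec:conclusion}
We have given a simpler proof of GES for the observer-based P-ETC scheme of \cite{source}, under Assumption~\ref{as} and the conditions \eqref{mu}--\eqref{gamma}. The observer enters only through a bound on a fixed time interval. After that interval, the state-feedback dissipation inequality keeps the running maximum constant, which gives the decay rate. It would be natural to try the same separation for larger hyperbolic systems with finite-time observers, such as those in \cite{hu}.

\end{document}
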